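\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eProb}{\mathcal{P}_{\mathrm{e}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\bW}{\operatorname{\mathbf{W}}}
\newcommand{\bSW}{\operatorname{\mathbf{SW}}}
\newcommand{\DSW}{\operatorname{\mathbf{DSW}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

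\title{One Slice Suffices: An Elementary Proof\\
of the Double-Sliced Wasserstein Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-sliced Wasserstein (DSW) distance is a fast replacement for the
Wasserstein over Wasserstein (WoW) distance between measures over measures.
Its justification is a theorem of Piening and Beinert: DSW is a metric on
empirical meta-measures, and for a fixed discretization of a compact domain it
has the same convergent sequences as WoW. The known proof combines a sharp
Cram\'er--Wold theorem, characteristic functions on Banach spaces, a reduction
of Gaussian measures, and the topology of the classical sliced distance. We
give a proof of about one page that needs none of these. Two empirical
meta-measures involve only finitely many points and inner measures, so a single
slice keeps all of them apart. Continuity then yields definiteness, and
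compactness yields the equivalence. The slicing measure need not be Gaussian.
As complements, we upgrade the equivalence to a bi-Lipschitz bound without
compactness of the domain, and we show that DSW is not definite on general
meta-measures.
\end{abstract}

\section{Introduction}

Optimal transport turns the probability measures on a metric space into a new
metric space \citep{villani2003,villani2009}. Doing this twice gives the
Wasserstein over Wasserstein (WoW) distance between \emph{meta-measures}, that
is, probability measures whose samples are measures themselves
\citep{bonet2025}. Collections of point clouds and labelled datasets are typical
examples. The price is one transport problem for each pair of inner measures.

Slicing replaces these problems by sorting. After earlier constructions for
Gaussian mixtures \citep{nguyen2024,piening2025gmm}, \citet{piening2025}
introduced the double-sliced Wasserstein (DSW) distance, which projects the inner
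measures onto a line and tests their quantile functions against a random
function. Their main result, Theorem~4.1, says that DSW is a metric on empirical
meta-measures and is topologically equivalent to WoW for fixed support sizes on
a compact domain. \citet{kornhardt2026} build on this theorem to compare text
distributions, and \citet{akbari2026} establish metric properties for a
different, so-called vertical slicing.

The only proof of the theorem that we know is the original one
\citep[App.~A and~B]{piening2025}, which inverts the two slicing steps
separately. For definiteness, it uses the uniqueness of characteristic functions
on Banach spaces, the sharp Cram\'er--Wold theorem of \citet{cuesta2007} under
Carleman's condition, and the construction of a transport plan of zero cost. For
the equivalence, it reduces the Gaussian slicing measure to finite dimensions,
compares it with the standard Gaussian, invokes the convergence theory of sliced
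distances \citep{nadjahi2020}, and follows optimal permutations along
subsequences.

In this paper, we do not invert either step. We select one direction and one
test function for which nothing collides, and we deduce the equivalence from
definiteness. The tools are classical. The study of finitely supported measures
through well-chosen projections goes back to \citet{renyi1952} and
\citet{heppes1956}, see also \citet{tanguy2024}. Our last step is the textbook
argument that a continuous injection on a compact metric space has a continuous
inverse. The upper bound of DSW by WoW, which we reprove in two lines, and the
compactness of the discretized space both appear in the original proof. What we
add is the observation that these elementary facts already suffice. Our
contributions are as follows:
\begin{itemize}
  \item We give a short, self-contained proof of both assertions of
  \citet[Thm.~4.1]{piening2025}. It covers every slicing measure with full
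  support and finite second moment, Gaussian or not.
  \item Separately from this proof, we examine the remaining hypotheses.
  Compactness of the domain can be dropped, and the equivalence is even
  bi-Lipschitz. In contrast, definiteness does not extend to arbitrary
  meta-measures in dimension $d\ge2$.
\end{itemize}

\section{Wasserstein Distances}

Let $(\Z,\dist)$ be a complete separable metric space, and let $\Prob_2(\Z)$
consist of its Borel probability measures with finite second moment. Writing
$\Gamma(\mu,\nu)$ for the transport plans with marginals $\mu$ and $\nu$, we set
\[
  \W(\mu,\nu;\Z)\coloneqq\inf_{\gamma\in\Gamma(\mu,\nu)}
  \Bigl(\int_{\Z\times\Z}\dist^2(z,z')\dd\gamma(z,z')\Bigr)^{\frac12}.
\]
We take two standard facts for granted, both of which already enter the
definitions of WoW and DSW. First, $(\Prob_2(\Z),\W)$ is itself a complete
separable metric space \citep[Ch.~6]{villani2009}. Hence, the \emph{WoW distance}
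$\bW(\cdot,\cdot;\Z)\coloneqq\W(\cdot,\cdot;\Prob_2(\Z))$ is a metric on
$\Prob_2(\Prob_2(\Z))$. Second, the \emph{quantile mapping}
\[
  q\colon\Prob_2(\R)\to L_2([0,1]),\qquad
  q(\mu)(s)\coloneqq\inf\{x\in\R\mid\mu((-\infty,x])\ge s\},
\]
satisfies $\lVert q(\mu)-q(\nu)\rVert=\W(\mu,\nu;\R)$
\citep[Ch.~2]{villani2003}.

The \emph{empirical measures} with $n$ points are the values of
\[
  E_n\colon\Z^n\to\Prob_2(\Z),\qquad
  (z_1,\dots,z_n)\mapsto\frac1n\sum_{k=1}^n\delta_{z_k},
\]
where repetitions are allowed. For $\X\subset\Z$, we put
$\eProb^n(\X)\coloneqq E_n(\X^n)$ and $\eProb(\X)\coloneqq\bigcup_n\eProb^n(\X)$.
The push-forward by a map $T$ is denoted by $T_\sharp\mu\coloneqq\mu\circ T^{-1}$,
so that $T_\sharp E_n(z_1,\dots,z_n)=E_n(Tz_1,\dots,Tz_n)$. Each of the next
three observations will be used both for points and for inner measures. Their
one-line proofs are in Appendix~\ref{app:main}.

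\begin{lemma}\label{lem:basic}
Let $T\colon\Z\to\Y$ be an $L$-Lipschitz map between complete separable metric
spaces.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
  \item The map $T_\sharp\colon\Prob_2(\Z)\to\Prob_2(\Y)$ is $L$-Lipschitz.
  \item If $T$ is injective on a finite set $A$, then $T_\sharp$ is injective on
  the probability measures supported in $A$.
  \item The map $E_n\colon\Z^n\to\Prob_2(\Z)$ is continuous.
\end{enumerate}
\end{lemma}

\section{Sliced Wasserstein Distances}

\subsection{Slicing Finite Sets}

On a real Hilbert space $H\ne\{0\}$, the \emph{slicing operator} for $v\in H$ is
the $\lVert v\rVert$-Lipschitz map $\pi_v(z)\coloneqq\langle v,z\rangle$. We need
$H=\R^d$ and $H=L_2([0,1])$. In both cases, the only geometric input is the
familiar fact that finitely many hyperplanes do not cover $H$.

\begin{lemma}\label{lem:slice}
For every finite $A\subset H$, there is a unit vector $v\in H$ such that $\pi_v$
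is injective on $A$.
\end{lemma}

\subsection{Slicing Meta-Measures}

We recall the distances of \citet{piening2025}. For $\theta\in\Sph^{d-1}$,
$g\in L_2([0,1])$, and $\mu\in\Prob_2(\R^d)$, let
\[
  \bpi_\theta(\mu)\coloneqq\pi_{\theta,\sharp}\,\mu\in\Prob_2(\R)
  \qquad\text{and}\qquad
  F_{\theta,g}(\mu)\coloneqq(\pi_g\circ q\circ\bpi_\theta)(\mu)\in\R.
\]
Let $\sigma$ be the uniform probability measure on $\Sph^{d-1}$, and fix
$\xi\in\Prob_2(L_2([0,1]))$. The \emph{sliced} and the \emph{double-sliced WoW
distance} between $\bmu,\bnu\in\Prob_2(\Prob_2(\R^d))$ are given by
\begin{align}
  \bSW^2(\bmu,\bnu)&\coloneqq\int_{\Sph^{d-1}}
  \bW^2(\bpi_{\theta,\sharp}\bmu,\bpi_{\theta,\sharp}\bnu;\R)\dd\sigma(\theta),
  \label{eq:sw}\\
  \DSW^2(\bmu,\bnu;\xi)&\coloneqq\int_{\Sph^{d-1}}\int_{L_2([0,1])}
  \W^2(F_{\theta,g,\sharp}\,\bmu,F_{\theta,g,\sharp}\,\bnu;\R)
  \dd\xi(g)\dd\sigma(\theta).
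  \label{eq:dsw}
\end{align}
The inner integral in \eqref{eq:dsw} is their squared sliced quantile distance
between $\bpi_{\theta,\sharp}\bmu$ and $\bpi_{\theta,\sharp}\bnu$, written out.
The measure $\xi$ is called \emph{positive} if it has full support, that is, if
it charges every nonempty open set.

\section{Double-Slicing Empirical Meta-Measures}

An \emph{empirical meta-measure} is an element of $\eProb(\eProb(\R^d))$. Its
inner measures may have different numbers of points. The following statement is
\citet[Thm.~4.1]{piening2025}, except that the second assertion is made there
only for Gaussian $\xi$.

\begin{theorem}\label{thm:main}
Let $\xi\in\Prob_2(L_2([0,1]))$ be positive.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item $\DSW(\cdot,\cdot;\xi)$ is a metric on $\eProb(\eProb(\R^d))$.
  \item Let $\X\subset\R^d$ be compact, $N,n\in\N$, and
  $\bmu_\ell,\bmu\in\eProb^N(\eProb^n(\X))$. Then, as $\ell\to\infty$,
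  \[
    \DSW(\bmu_\ell,\bmu;\xi)\to0
    \iff\bSW(\bmu_\ell,\bmu)\to0
    \iff\bW(\bmu_\ell,\bmu;\R^d)\to0.
  \]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the entire proof, including both lemmas. Given
$\bmu\ne\bnu$, we choose $\theta$ to keep their points apart and then $g$ to keep
the resulting quantile functions apart. The continuous integrand in
\eqref{eq:dsw} is positive at this pair, so its integral is positive. Part (b)
follows because a positive continuous function on a compact set is bounded away
from zero.

We add two complements, which are proved in Appendix~\ref{app:more} and play no
role in the proof of Theorem~\ref{thm:main}. Recording how far apart a slice
keeps the points leads to a strong equivalence on the whole of $\R^d$. For a
single level of slicing, bounds of this type are known from
\citet{carriere2017}, \citet{balan2022}, and \citet{dym2025}.

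\begin{proposition}\label{prop:strong}
For positive $\xi\in\Prob_2(L_2([0,1]))$ and $d,N,n\in\N$, there are $c,C>0$ such
that
\[
  c\bW(\bmu,\bnu;\R^d)\le\DSW(\bmu,\bnu;\xi)\le C\bSW(\bmu,\bnu)
  \le C\bW(\bmu,\bnu;\R^d)
\]
for all $\bmu,\bnu\in\eProb^N(\eProb^n(\R^d))$.
\end{proposition}

Our argument depends on finiteness, whereas a remark in
\citet[App.~B.1]{piening2025} anticipates definiteness on all of
$\Prob_2(\Prob_2(\X))$ for compact $\X$. That extension is false. The obstruction
is the reflection ambiguity of tomography with unknown angles
\citep{panaretos2009}.

\begin{proposition}\label{prop:mirror}
Let $\X$ be the closed unit ball of $\R^d$ with $d\ge2$. There are distinct
$\bmu,\bnu\in\Prob_2(\Prob_2(\X))$, both concentrated on $\eProb^d(\X)$, with
$\bSW(\bmu,\bnu)=\DSW(\bmu,\bnu;\xi)=0$ for every $\xi$.
\end{proposition}

\section{Conclusion}

On empirical meta-measures, the metric property of DSW and its equivalence to
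WoW come down to one injective slice, continuity, and compactness. The same lemma
handles the Euclidean and the functional slicing, and only the support and the
second moment of the slicing measure matter.

The constant $c$ in Proposition~\ref{prop:strong} is not explicit. It would be
useful to know its sharp dependence on $N$ and $n$ for the Gaussian processes
used in practice. In view of Proposition~\ref{prop:mirror}, one may also ask
which non-empirical meta-measures are determined by their slices.

\begin{thebibliography}{99}

\bibitem[Akbari et~al.(2026)]{akbari2026}
E.~Akbari, A.~Moradipari, K.~Han, H.~Pirsiavash, Y.~Bai, R.~Diaz Martin, and
S.~Kolouri. Vertical sliced Wasserstein distances for meta-measures.
arXiv:2610.20743, 2026.

\bibitem[Balan et~al.(2022)]{balan2022}
R.~Balan, N.~Haghani, and M.~Singh. Permutation invariant representations with
applications to graph deep learning. arXiv:2203.07546, 2022.

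\bibitem[Bonet et~al.(2025)]{bonet2025}
C.~Bonet, C.~Vauthier, and A.~Korba. Flowing datasets with Wasserstein over
Wasserstein gradient flows. In \emph{ICML}, 2025.

\bibitem[Carri\`ere et~al.(2017)]{carriere2017}
M.~Carri\`ere, M.~Cuturi, and S.~Oudot. Sliced Wasserstein kernel for persistence
diagrams. In \emph{ICML}, 2017. arXiv:1706.03358.

\bibitem[Cuesta-Albertos et~al.(2007)]{cuesta2007}
J.~A. Cuesta-Albertos, R.~Fraiman, and T.~Ransford. A sharp form of the
Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, 20:201--209, 2007.

\bibitem[Dym et~al.(2025)]{dym2025}
N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan. Quantitative bounds
for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

\bibitem[Heppes(1956)]{heppes1956}
A.~Heppes. On the determination of probability distributions of more dimensions
by their projections. \emph{Acta Math. Acad. Sci. Hungar.}, 7:403--410, 1956.

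\bibitem[Kornhardt et~al.(2026)]{kornhardt2026}
G.~Kornhardt, M.~Piening, J.~Chemseddine, and G.~Steidl. SOL: Measuring gaps
between text distributions by double sliced Wasserstein metrics.
arXiv:2610.06513, 2026.

\bibitem[Nadjahi et~al.(2020)]{nadjahi2020}
K.~Nadjahi, A.~Durmus, L.~Chizat, S.~Kolouri, S.~Shahrampour, and
U.~\c{S}im\c{s}ekli. Statistical and topological properties of sliced probability
divergences. In \emph{NeurIPS}, 2020.

\bibitem[Nguyen and Mueller(2024)]{nguyen2024}
K.~Nguyen and P.~Mueller. Summarizing Bayesian nonparametric mixture posterior --
sliced optimal transport metrics for Gaussian mixtures. arXiv:2411.14674, 2024.

\bibitem[Panaretos(2009)]{panaretos2009}
V.~M. Panaretos. On random tomography with unobservable projection angles.
\emph{Ann. Statist.}, 37, 2009. arXiv:0909.0349.

\bibitem[Piening and Beinert(2025a)]{piening2025gmm}
M.~Piening and R.~Beinert. Slicing the Gaussian mixture Wasserstein distance.
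arXiv:2504.08544, 2025a.

\bibitem[Piening and Beinert(2025b)]{piening2025}
M.~Piening and R.~Beinert. Slicing Wasserstein over Wasserstein via functional
optimal transport. arXiv:2509.22138, 2025b.

\bibitem[R\'enyi(1952)]{renyi1952}
A.~R\'enyi. On projections of probability distributions.
\emph{Acta Math. Acad. Sci. Hungar.}, 3:131--142, 1952.

\bibitem[Tanguy et~al.(2024)]{tanguy2024}
E.~Tanguy, R.~Flamary, and J.~Delon. Reconstructing discrete measures from
projections. Consequences on the empirical sliced Wasserstein distance.
\emph{C. R. Math.}, 362:1121--1129, 2024.

\bibitem[Villani(2003)]{villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\clearpage
\appendix

\section{Double-Sliced Wasserstein Distance on Empirical Meta-Measures}
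\label{app:main}

\subsection{Push-Forwards and Slices}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) If $\gamma\in\Gamma(\mu,\nu)$, then
$(T\times T)_\sharp\gamma\in\Gamma(T_\sharp\mu,T_\sharp\nu)$ has at most $L^2$
times the cost of $\gamma$.
(ii) For $\mu$ supported in $A$ and $a\in A$, we have
$\mu(\{a\})=T_\sharp\mu(\{Ta\})$.
(iii) Matching $z_k$ with $z_k'$ gives
$\W(E_n(z),E_n(z');\Z)\le\max_k\dist(z_k,z_k')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
We may assume $\lvert A\rvert\ge2$. List the nonzero differences of elements of
$A$ as $z_1,\dots,z_K$, and put $v(t)\coloneqq\sum_{k=1}^Kt^kz_k$. Each
polynomial $t\mapsto\langle v(t),z_j\rangle$ is nonzero, since its $j$th
coefficient is $\lVert z_j\rVert^2$. Choose $t\in\R$ that is a root of none of
them, and normalize $v(t)$.
\end{proof}

\subsection{Metric Properties}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
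For $\bmu,\bnu\in\eProb(\eProb(\R^d))$, the value $\DSW(\bmu,\bnu;\xi)$ is the
$L_2(\sigma\otimes\xi)$-norm of
\[
  h(\theta,g)\coloneqq
  \W(F_{\theta,g,\sharp}\,\bmu,F_{\theta,g,\sharp}\,\bnu;\R).
\]

\emph{Continuity.}
For an empirical measure $\mu$ on $\R^d$, the map $\theta\mapsto\bpi_\theta(\mu)$
is continuous by Lemma~\ref{lem:basic}(iii). Hence,
$F_{\theta,g}(\mu)=\langle g,q(\bpi_\theta(\mu))\rangle$ is continuous in
$(\theta,g)$. By Lemma~\ref{lem:basic}(iii) again, $h$ and the integrand in
\eqref{eq:sw} are continuous.

\emph{Pseudo-metric.}
By Lemma~\ref{lem:basic}(i), the map $(\pi_g\circ q)_\sharp$ is
$\lVert g\rVert$-Lipschitz, while $\bpi_\theta$ and thus $\bpi_{\theta,\sharp}$
are $1$-Lipschitz. With $C^2\coloneqq\int\lVert g\rVert^2\dd\xi(g)\in(0,\infty)$,
integration gives
\begin{equation}\label{eq:upper}
  \DSW(\bmu,\bnu;\xi)\le C\bSW(\bmu,\bnu)\le C\bW(\bmu,\bnu;\R^d).
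\end{equation}
So $\DSW$ is finite and vanishes for $\bmu=\bnu$. It inherits symmetry and, by
Minkowski's inequality, the triangle inequality from $\W$.

\emph{Definiteness.}
Let $\bmu\ne\bnu$. Let $B\coloneqq\supp\bmu\cup\supp\bnu$ be the finite set of
their inner measures and $A\coloneqq\bigcup_{\mu\in B}\supp\mu\subset\R^d$ the
finite set of their points. By Lemma~\ref{lem:slice}, choose
$\theta\in\Sph^{d-1}$ such that $\pi_\theta$ is injective on $A$. By
Lemma~\ref{lem:basic}(ii), $\bpi_\theta$ is injective on $B$, and so is
$q\circ\bpi_\theta$. By Lemma~\ref{lem:slice} again, choose $g$ such that $\pi_g$
is injective on the finite set $q(\bpi_\theta(B))$. Then $F_{\theta,g}$ is
injective on $B$, and Lemma~\ref{lem:basic}(ii) yields
$F_{\theta,g,\sharp}\,\bmu\ne F_{\theta,g,\sharp}\,\bnu$, that is,
$h(\theta,g)>0$. As $h$ is continuous and $\sigma\otimes\xi$ has full support, we
obtain $\DSW(\bmu,\bnu;\xi)>0$.
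\end{proof}

\subsection{Equivalence of the Metrics}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:upper}, it suffices to show that $\DSW$-convergence implies
$\bW$-convergence. The set
$\mathcal K\coloneqq\eProb^N(\eProb^n(\X))=E_N\bigl(E_n(\X^n)^N\bigr)$ is
$\bW$-compact by two applications of Lemma~\ref{lem:basic}(iii). The function
$f\coloneqq\DSW(\cdot,\bmu;\xi)$ is $\bW$-continuous on $\mathcal K$ by the
triangle inequality and \eqref{eq:upper}. Given $\varepsilon>0$, part (a) shows
that $f$ is positive on the compact set
$\{\bnu\in\mathcal K\mid\bW(\bnu,\bmu;\R^d)\ge\varepsilon\}$, so $f\ge\delta$
there for some $\delta>0$. Therefore, $\DSW(\bmu_\ell,\bmu;\xi)<\delta$ forces
$\bW(\bmu_\ell,\bmu;\R^d)<\varepsilon$.
\end{proof}

\section{Additional Results}
\label{app:more}

\subsection{Strong Equivalence}

We begin with quantitative versions of Lemma~\ref{lem:basic}(ii) and
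Lemma~\ref{lem:slice}.

\begin{lemma}\label{lem:lower}
Let $T\colon\Z\to\Y$ be Lipschitz, $z,z'\in\Z^n$, and $m\ge0$. If
$\dist(Tz_k,Tz_l')\ge m\dist(z_k,z_l')$ for all $k,l$, then
$\W(T_\sharp E_n(z),T_\sharp E_n(z');\Y)\ge m\W(E_n(z),E_n(z');\Z)$.
\end{lemma}

\begin{proof}
The value $\W^2(E_n(z),E_n(z');\Z)$ is the minimum of
$\sum_{k,l}P_{kl}\dist^2(z_k,z_l')$ over the nonnegative $n\times n$ matrices $P$
with all row and column sums equal to $1/n$. For repeated points, this follows by
splitting the mass of a plan evenly among the copies. The feasible matrices do
not depend on the points, so the two costs can be compared term by term.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $H$ be a separable real Hilbert space, and let the support of
$\zeta\in\Prob_2(H)$ contain the unit sphere. For each finite-dimensional
subspace $V\ne\{0\}$ and each $K\in\N$, there is $\kappa>0$ such that, for all
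tuples $u=(u_1,\dots,u_K)$ of unit vectors in $V$, the function
$m_u(v)\coloneqq\min_j\lvert\langle v,u_j\rangle\rvert$ satisfies
$\lVert m_u\rVert_{L_2(\zeta)}\ge\kappa$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slice} for $A=\{0,u_1,\dots,u_K\}$, the continuous function
$m_u$ is positive at a point of $\supp\zeta$. Hence,
$\lVert m_u\rVert_{L_2(\zeta)}>0$. This norm is continuous in $u$ because
$\lvert m_u(v)-m_{u'}(v)\rvert\le\lVert v\rVert\max_j\lVert u_j-u_j'\rVert$, and
$u$ ranges over a compact set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
The upper bounds are \eqref{eq:upper}. Let $\kappa_1$ be the constant of
Lemma~\ref{lem:uniform} for $\zeta=\sigma$, $V=\R^d$, and $K=N^2n^2$. Let
$\kappa_2$ be the constant for $\zeta=\xi$, $K=N^2$, and the space
$V_n\subset L_2([0,1])$ of functions that are constant on each interval
$(\frac{k-1}n,\frac kn)$. Write $\bmu=E_N(\mu_1,\dots,\mu_N)$ and
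$\bnu=E_N(\nu_1,\dots,\nu_N)$ with $\mu_i=E_n(x_{i,1},\dots,x_{i,n})$ and
$\nu_j=E_n(y_{j,1},\dots,y_{j,n})$.

Each difference $x_{i,k}-y_{j,l}$ is a multiple, possibly zero, of a unit vector.
Collecting these unit vectors in $u$, we have
$\lvert\pi_\theta(x_{i,k})-\pi_\theta(y_{j,l})\rvert
\ge m_u(\theta)\lVert x_{i,k}-y_{j,l}\rVert$. Applying Lemma~\ref{lem:lower} to
$\pi_\theta$ and then to $\bpi_\theta$ gives
\[
  w(\theta)\coloneqq\bW(\bpi_{\theta,\sharp}\bmu,\bpi_{\theta,\sharp}\bnu;\R)
  \ge m_u(\theta)\bW(\bmu,\bnu;\R^d).
\]
Now fix $\theta$. The $N^2$ differences
$q(\bpi_\theta(\mu_i))-q(\bpi_\theta(\nu_j))$ are multiples of unit vectors in
$V_n$, which we collect in $u'$. Since $q$ is isometric, Lemma~\ref{lem:lower}
for $\pi_g\circ q$ gives $h(\theta,g)\ge m_{u'}(g)\,w(\theta)$, with $h$ as in
Appendix~\ref{app:main}. Thus,
$\lVert h(\theta,\cdot)\rVert_{L_2(\xi)}\ge\kappa_2\,w(\theta)$ for every
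$\theta$. Taking $L_2(\sigma)$-norms, we arrive at
\[
  \DSW(\bmu,\bnu;\xi)\ge\kappa_2\bSW(\bmu,\bnu)
  \ge\kappa_1\kappa_2\bW(\bmu,\bnu;\R^d).\qedhere
\]
\end{proof}

\subsection{Non-Empirical Meta-Measures}

\begin{proof}[Proof of Proposition~\ref{prop:mirror}]
With the standard basis $e_1,\dots,e_d$, let
$\rho\coloneqq\frac1d\sum_{k=1}^d\delta_{ke_k/d}$ and
$S\coloneqq\operatorname{diag}(-1,1,\dots,1)$. For a Haar-distributed
$R\in\mathrm{SO}(d)$, let $\bmu$ be the law of $R_\sharp\rho$ and $\bnu$ the law
of $(RS)_\sharp\rho$. The atoms of $\rho$ form a basis and have distinct norms,
so $O_\sharp\rho$ determines the orthogonal matrix $O$. Since $\det R=1$ and
$\det(RS)=-1$, the laws $\bmu$ and $\bnu$ are concentrated on disjoint compact
subsets of $\eProb^d(\X)$. In particular, $\bmu\ne\bnu$.

On the other hand, $\bpi_\theta(O_\sharp\rho)=\bpi_{O^\top\theta}(\rho)$. As
$d\ge2$, both $R^\top\theta$ and $(RS)^\top\theta=SR^\top\theta$ have law
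$\sigma$. Consequently, $\bpi_{\theta,\sharp}\bmu=\bpi_{\theta,\sharp}\bnu$ for
every $\theta$, and the integrands in \eqref{eq:sw} and \eqref{eq:dsw} vanish
identically.
\end{proof}

\end{document}
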